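# Static Output Feedback Reach-Avoid Control of Perturbed Integrator Chains, and Its Exponential Cost under Actuator Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether a reach-avoid task can be solved by time-invariant feedback of the current output alone, without derivatives, observers or filters. We show that it can for integrator chains of any vector relative degree, with relative actuator error below one and a triangular drift of at most critical growth. If the safe outputs form a bounded connected open set that meets the target, an explicit controller handles any prescribed compact set of safe initial states. The growth exponents cannot be increased. Input limits can be respected from near rest, provided there is no additive disturbance and the inputs that hold the system at rest lie strictly within the limits. We then bound the cost for two or more outputs of common relative degree at least two. Every locally Lipschitz controller of this kind that tolerates a fixed positive relative actuator error, from a box of initial states, needs inputs exponential in the total curvature of the safe paths, up to polynomial factors. In a corridor with $N$ bends the least input bound lies between two exponentials in $N$, whereas state feedback needs a bound independent of $N$.

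## I. Introduction

A reach-avoid controller must bring a system into a target set while keeping it safe. Both sets are often described by outputs on which the input acts only after several integrations. Exponential control guidance-barrier functions (ECGBFs) [3] certify the two requirements with one inequality. In [2] they were extended to higher relative degree by backstepping, in the spirit of [4]. Ding, Bhave and Deka [1] then imposed input limits on this construction and used the resulting set in model predictive control.

Safe controllers for higher relative degree normally use the output derivatives. This is the case for backstepping, for damped potential fields [5] and for recent model-free barrier designs [6]. Unmeasured derivatives are usually replaced by the states of an observer or a filter [7], [8]. For stabilization something of this kind is necessary. If $r\ge2$, the closed loop $y^{(r)}=F(y)$ preserves volume, so it has no asymptotically stable equilibrium.

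The formulation in [1] nevertheless leads to feedback of the form $F(y)$. It imposes the input limits on the whole safe set, which constrains only the outputs. For an integrator chain with unrestricted derivatives, a backstepping controller can meet constant limits there only if every derivative cancels from it. This in turn requires that every safe output see the target along a straight line (Proposition 1). Is that restriction an artifact of backstepping? Can a controller that knows only the current output guide a system around obstacles, and at what cost? To our knowledge these questions have not been studied. Our contributions are as follows.

- We give an explicit static output feedback and an explicit reach-avoid set for integrator chains of any vector relative degree, perturbed as in Assumption 1 (Theorem 1). Any bounded connected open set of safe outputs that meets the target is allowed (Corollary 1). The result is semiglobal without input limits. It holds near rest under input limits, if there is no additive disturbance and rest is strictly admissible.
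- We show that the permitted growth of the drift is sharp (Proposition 2). It includes Coriolis forces.
- For at least two outputs of common relative degree $r\ge2$, we bound from below the input of every locally Lipschitz static output feedback that tolerates a positive relative actuator error. The bound is exponential in the turning needed to reach the target, and it holds however long the controller takes (Theorem 2).
- For a family of planar corridors, the two bounds agree up to the constant in the exponent (Theorem 3).

Several ingredients have precedents. Rescaling a chain by powers of a growing gain is the basis of dynamic high-gain scaling [9] and prescribed-time control [10], which use an observer or the full state. Descent without friction appears in optimization [11]. Our sign estimates resemble classical ones for blow-up solutions of scalar higher-order equations [12]. Proposition 2 adapts the escape mechanism of [13], and Theorem 2 uses the generalized Rolle theorem of [14].

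*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. We write $\hat z=z/|z|$ for $z\ne0$, $Dk$ for the Jacobian of $k$, and $\overline{\mathcal S}$ for the closure of $\mathcal S$. The rotation of a nonvanishing curve $z(t)$ is $\operatorname{rot}(z)=\int|d\hat z/dt|\,dt$. The total curvature of a regular curve $y(t)$ is $\operatorname{rot}(\dot y)$.

## II. Preliminary

Consider the system
$$
\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad y=h(x)\in\mathbb R^m, \tag{1}
$$
with a vector relative degree whose sum is the state dimension. Collect the outputs of equal relative degree $\gamma_i$ into a block $y_i$, and let $r=\max_i\gamma_i$. There are at most $r$ blocks, and other vectors in $\mathbb R^m$ are split in the same way. We take $x=(y_i^{(l)})_{0\le l<\gamma_i}$ as the state, with the derivatives unrestricted. A *rest state* is one in which all these derivatives of order $l\ge1$ vanish.

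Let $\mathcal S\subset\mathbb R^m$ be bounded and open, and let $\mathcal T\subset\mathbb R^m$ be open. The safe and target sets are $\mathcal X_S=\{x:y\in\mathcal S\}$ and $\mathcal X_T=\{x:y\in\mathcal T\}$.

**Assumption 1.** There is a known substitution $u=u_0(y)+P(y)v$, with $u_0,P$ continuous on $\overline{\mathcal S}$, and there are constants $\theta\in[0,1)$ and $\beta,\nu\ge0$, such that for $y\in\mathcal S\setminus\mathcal T$ and every block $i$,
$$
\big|y_i^{(\gamma_i)}-v_i\big|\le\theta|v_i|+\nu+\beta\max_{j,\ 1\le l<\min(\gamma_i,\gamma_j)}\big|y_j^{(l)}\big|^{\gamma_i/l}. \tag{2}
$$
An empty maximum is zero.

The three terms allow for a relative actuator error, an additive disturbance and a drift. All three may be unknown and time-varying. Solutions are absolutely continuous and are considered inside $\mathcal X_S$. A maximal solution with finite lifetime therefore leaves every compact subset of $\mathcal X_S$.

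**Problem 1.** Given $\mathcal X_0\subset\mathcal X_S$, find a continuous $F:\mathcal S\to\mathbb R^m$ such that, under $u=F(y)$, every maximal solution from $\mathcal X_0$ enters $\mathcal X_T$ without first leaving $\mathcal X_S$. In the input-constrained version we also require $F(\mathcal S\setminus\mathcal T)\subset\mathcal U$ for a given set $\mathcal U$.

As in [1], the task ends at the entry time $\inf\{t:y(t)\in\mathcal T\}$. A set $\mathcal X_0$ for which Problem 1 is solvable is a reach-avoid set in the sense of [1].

We recall the construction of [1], [2] for the chain $y^{(r)}=u$ with $r\ge2$. Let $\mathcal S=\{\psi>0\}$, and suppose that $\psi$ and a virtual control $\alpha_1(y)$ are smooth and satisfy
$$
\nabla\psi\cdot\alpha_1\ge\lambda\psi\quad\text{on }\mathcal S\setminus\mathcal T,\qquad\lambda>0. \tag{3}
$$
Choose positive diagonal matrices $\mu_l$, put $\varepsilon_l=y^{(l)}-\alpha_l$, and define
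$$
\alpha_2=\mu_1\nabla\psi+\dot\alpha_1+\tfrac\lambda2\varepsilon_1,\qquad
\alpha_{l+1}=-\mu_l\mu_{l-1}^{-1}\varepsilon_{l-1}+\dot\alpha_l+\tfrac\lambda2\varepsilon_l, \tag{4}
$$
where dots are total time derivatives. Under $u=\alpha_r$, the function $\Psi=\psi-\frac12\sum_{l=1}^{r-1}\varepsilon_l^\top\mu_l^{-1}\varepsilon_l$ satisfies the ECGBF inequality $\dot\Psi\ge\lambda\Psi$ on $\mathcal X_S\setminus\mathcal X_T$. The input limits in [1, Eq. (9)] are required on all of this set.

**Proposition 1.** *If (3) holds and $\alpha_r$ is bounded on $\mathcal X_S\setminus\mathcal X_T$, then $\alpha_r$ depends only on $y$ there. Moreover, every point of $\mathcal S\setminus\overline{\mathcal T}$ is joined to $\overline{\mathcal T}$ by a straight segment in $\mathcal S$.*

*Proof.* For fixed $y$, $\alpha_r$ is a polynomial in the derivatives, and a bounded polynomial is constant. Induction in (4) gives $\partial\alpha_l/\partial y^{(l-1)}=D\alpha_1+\frac{(l-1)\lambda}2I$. Hence $D\alpha_1=-\frac{(r-1)\lambda}2I$, so the integral curves of $\alpha_1$ in $\mathcal S\setminus\overline{\mathcal T}$ are straight. By (3), $\psi$ grows exponentially along them. They therefore stay in $\mathcal S$ and reach $\overline{\mathcal T}$. ∎

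Proposition 1 does not apply when the limits are imposed only for bounded derivatives, but the controller then measures those derivatives in general.

## III. Static Output Feedback Reach-Avoid Control

Section III-A solves Problem 1 without a line-of-sight condition, using a gain that grows rapidly toward the target. Section III-B shows that, under actuator error, exponentially large inputs are unavoidable.

### A. Construction of the Controller and Its Reach-Avoid Set

**Assumption 2.** There is $\psi\in\mathcal C^2(\mathcal S)$ with $0<\psi\le1$ and $\psi\to0$ at $\partial\mathcal S$. On $\mathcal S\setminus\mathcal T$ its gradient does not vanish, and
$$
k=\frac{\psi\,\nabla\psi}{|\nabla\psi|^2}\qquad\text{satisfies}\qquad |k|\le K,\quad\|Dk\|\le L. \tag{5}
$$

The field $k$ is the least-norm solution of (3) with $\lambda=1$. The bounds in (5) are automatic if $\psi$ is $\mathcal C^2$ up to the boundary and $\nabla\psi\ne0$ on $\overline{\mathcal S}\setminus\mathcal T$. Corollary 1 will dispense with Assumption 2.

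For parameters $p,\kappa>0$, the controller on $\mathcal S\setminus\mathcal T$ is
$$
v_i=\frac1p\,\omega(y)^{\gamma_i}k_i(y),\qquad\omega(y)=\kappa\,\psi(y)^p. \tag{6}
$$
Inside $\mathcal T$ it is cut off smoothly near the critical points of $\psi$.

The gain $\omega$ sets the local time scale. Whenever $\omega$ grows by the factor $e$, a derivative of order $l$ acquired earlier shrinks by $e^{-l}$ relative to that scale. This takes the place of damping. To make it precise, fix the constants
$$
B=\frac{2^{r+1}e\,r!}{1-\theta},\qquad C=3(eB)^r,\qquad\eta=\frac1{4r},\qquad\delta=\frac{\eta}{8C},
$$
$$
p_0=\max\Big\{\frac{2CrL}{\delta},\ \ 2CK\max\Big(1,\frac{2C\beta}{\delta}\Big)^{r}\Big\}. \tag{7}
$$
They have not been optimized. Put $\ell(y)=|k(y)|/p$ and $n(y)=\hat k(y)$. Let $\mathcal X_{RA}$ be the set of states with $y\in\mathcal S\setminus\mathcal T$ and
$$
\big|y_i^{(l)}\big|\le C\ell\Big(\frac\omega B\Big)^l,\qquad
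n_i\cdot y_i^{(l)}\ge-\eta\,\ell\Big(\frac\omega B\Big)^l\qquad(1\le l<\gamma_i). \tag{8}
$$
Both inequalities hold if $|y_i^{(l)}|\le\eta\ell(\omega/B)^l$, and in particular at rest. We say that the disturbance is *dominated* at $y$ if
$$
\nu\le\delta\,\ell(y)\big(\omega(y)/B\big)^{\gamma_i}\quad\text{for all } i. \tag{9}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $p\ge p_0$. Suppose that a maximal solution under (6) lies in $\mathcal X_{RA}$ at time $t_0$, and that (9) holds at $y(t_0)$. Put $\omega_0=\omega(y(t_0))$. Within time $B/(2\omega_0)$, the solution either enters $\mathcal X_T$ or lies in $\mathcal X_{RA}$ with $\omega=e\omega_0$. Until then, $\omega\ge e^{-1/2}\omega_0$.*

*Proof.* Let $\ell_0$ and $n^0$ be the values of $\ell$ and $n$ at $y(t_0)$. Introduce
$$
s=\frac{\omega_0(t-t_0)}B,\qquad Y=\frac{y-y(t_0)}{\ell_0},\qquad z=\log\frac\omega{\omega_0},\qquad\tilde k=\frac{k(y)}{p\ell_0}.
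$$
Derivatives of these quantities are taken in $s$. At $s=0$ we have $z=0$ and $\tilde k=n^0$, and (8) reads
$$
|Y_i^{(l)}(0)|\le C,\qquad n_i^0\cdot Y_i^{(l)}(0)\ge-\eta\qquad(1\le l<\gamma_i). \tag{10}
$$
Let $s_*$ be the supremum of those $s\le1/2$ such that, on $[0,s]$, the solution exists, $y\notin\mathcal T$, and
$$
|z|\le1,\qquad|\tilde k-n^0|\le\delta,\qquad|Y_i^{(l)}|\le2C\quad(1\le l<\gamma_i). \tag{11}
$$
Steps 1 and 2 take place on $[0,s_*)$. Statements about top derivatives hold almost everywhere.

*Step 1: the derivatives.* Divide (2) by $\ell_0(\omega_0/B)^{\gamma_i}$. The input becomes $G_i\tilde k_i$, where $G_i=(Be^z)^{\gamma_i}$ satisfies $2\le B/e\le G_i\le C/3$. By (9), the term $\nu$ contributes at most $\delta$.

By (7), $2C\ell_0\le1$. Since $\gamma_i/l\ge1+1/r$ for $l<\gamma_i$, each drift term contributes at most
$$
\beta(2C\ell_0)^{\gamma_i/l}/\ell_0\le2C\beta(2C\ell_0)^{1/r}\le\delta .
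$$
Replacing $\tilde k$ by $n^0$ adds an error of at most $2G_i\delta$. As $2G_i\delta+2\delta\le C\delta\le\eta$, we obtain
$$
\big|Y_i^{(\gamma_i)}-G_in_i^0\big|\le\theta G_i|n_i^0|+\eta .
$$
It follows that $|Y_i^{(\gamma_i)}|\le C$ and $n_i^0\cdot Y_i^{(\gamma_i)}\ge2^{r+1}r!\,|n_i^0|^2-\eta$. Taylor's formula, (10) and $s\le1/2$ now give, for $1\le l\le\gamma_i$,
$$
|Y_i^{(l)}|\le\sqrt e\,C,\qquad
n_i^0\cdot Y_i^{(l)}\ge2^{r+1}r!\,|n_i^0|^2\frac{s^{\gamma_i-l}}{(\gamma_i-l)!}-\sqrt e\,\eta. \tag{12}
$$

*Step 2: the gain.* By (12), $|Y'|\le2Cr$. Hence $|\tilde k'|\le(L/p)|Y'|\le\delta$, and
$$
|\tilde k-n^0|\le\delta/2. \tag{13}
$$
Since $\nabla\log\psi=k/|k|^2$, we have $z'=\tilde k\cdot Y'/|\tilde k|^2$. Also,
$$
\Big|\frac{\tilde k}{|\tilde k|^2}-n^0\Big|=\frac{|\tilde k-n^0|}{|\tilde k|}\le2\delta,
$$
so $z'\ge n^0\cdot Y'-4Cr\delta$. Sum (12) with $l=1$ over the blocks and integrate. We use $\sum_i|n_i^0|^2=1$, $s^{\gamma_i}/\gamma_i!\ge s^r/r!$ and $\sqrt e\,r\eta+4Cr\delta\le1$. The result is
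$$
z(s)\ge2^{r+1}s^r-s\ge-\tfrac12. \tag{14}
$$

*Step 3: the return.* By (11), the state stays in a compact subset of $\mathcal X_S$, so the solution continues past $s_*$. The estimates on the state extend to $s_*$ by continuity, and $y\notin\mathcal T$ at $s_*$ because $\mathcal T$ is open. Since (14) would give $z(1/2)>1$, we have $s_*<1/2$.

By (12)–(14), every inequality in (11) except $z\le1$ is strict at $s_*$. Thus either $s_*$ is the entry time into the target, or $z(s_*)=1$.

In the second case, the normalized derivatives at $s_*$ are
$$
Z_{i,l}:=\frac{y_i^{(l)}}{\ell\,(\omega/B)^l}=\frac{e^{-l}}{|\tilde k|}\,Y_i^{(l)}\qquad(1\le l<\gamma_i).
$$
As $e^{1/2-l}/|\tilde k|\le3/4$, (12) gives $|Z_{i,l}|\le C$ and $n_i^0\cdot Z_{i,l}\ge-\frac34\eta$. By (13), the new normal satisfies $|n-n^0|\le\delta$. Therefore $n_i\cdot Z_{i,l}\ge-\frac34\eta-C\delta\ge-\eta$, and (8) holds at $s_*$. ∎

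Iterating Lemma 1 gives the main construction.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $p\ge p_0$, and apply (6).*

*(a) Suppose that $x(0)\in\mathcal X_{RA}$ and that (9) holds on $\{\psi\ge\psi(y(0))\}\setminus\mathcal T$. Then every maximal solution enters $\mathcal X_T$ before time $B/\omega(y(0))$, and $\psi(y(t))\ge e^{-1/(2p)}\psi(y(0))$ until it does.*

*(b) Suppose that $\nu=0$ and $u_0(\overline{\mathcal S})\subset\operatorname{int}\mathcal U$. For all sufficiently small $\kappa$, (6) solves the input-constrained Problem 1 on $\mathcal X_{RA}$. This set contains every safe rest state outside the target.*

*(c) Let $\mathcal X_0\subset\mathcal X_S$ be compact. For all sufficiently large $\kappa$, (6) solves Problem 1 on $\mathcal X_0$ without input limits, with entry time $O(1/\kappa)$.*

*Proof.* (a) Apply Lemma 1 repeatedly. Each return multiplies $\omega$ by $e$, and $\omega\le\kappa$, so the target is entered after finitely many returns. The total time is at most
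$$
\frac B{2\omega(y(0))}\sum_{j\ge0}e^{-j}<\frac B{\omega(y(0))}.
$$
The bound on $\psi$ restates $\omega\ge e^{-1/2}\omega(y(0))$.

(b) Condition (9) is trivial, so (a) applies to all of $\mathcal X_{RA}$. On $\mathcal S\setminus\mathcal T$ we have $|v_i|\le\kappa^{\gamma_i}K/p$. Since $u_0(\overline{\mathcal S})$ is compact and $P$ is bounded, $u\in\mathcal U$ for small $\kappa$.

(c) Let $\psi_0>0$ be the minimum of $\psi(y)$ over $\mathcal X_0$. On the compact set $\{\psi\ge\psi_0\}\setminus\mathcal T$, the function $\ell$ has a positive lower bound and $\omega\ge\kappa\psi_0^p$. For large $\kappa$, (9) therefore holds on this set and $\mathcal X_0\setminus\mathcal X_T\subset\mathcal X_{RA}$. Now apply (a). ∎

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal S$ be connected and meet $\mathcal T$. Then Problem 1 without input limits is solvable on every compact $\mathcal X_0\subset\mathcal X_S$. If also $\nu=0$ and $u_0(\overline{\mathcal S})\subset\operatorname{int}\mathcal U$, the input-constrained problem is solvable on a neighborhood of any compact set of safe rest states.*

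*Proof.* Choose a connected open set $\mathcal S'$ with smooth boundary and closure in $\mathcal S$ that meets $\mathcal T$ and contains the given initial outputs. As in the theory of navigation functions [15], take a Morse function on $\overline{\mathcal S'}$ that is positive inside and vanishes with nonzero gradient on the boundary. It has finitely many critical points.

If $m\ge2$, the compactly supported diffeomorphisms of the connected manifold $\mathcal S'$ act transitively on tuples of distinct points of any fixed length [16]. We can therefore move all the critical points into $\mathcal T$. If $m=1$, choose a function whose only critical point lies in $\mathcal T$. After normalization, Assumption 2 holds on $\mathcal S'$. Apply Theorem 1 there, and set $v=0$ outside $\mathcal S'$. ∎

**Remark 1.** Part (c) tolerates unstable internal dynamics. Let additional states satisfy $\dot\zeta=q(y,\zeta)$ with $q$ continuous. Suppose that (2) holds while $\zeta$ is in a closed ball whose interior contains the compact set of initial values. For large $\kappa$, the target is entered before $\zeta$ can leave this ball. By the Byrnes–Isidori form (see [8]), this covers every square linear system with a strict relative degree, whether or not it is minimum phase.

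The exponents $\gamma_i/l$ in (2) cannot be increased, even for a known scalar plant.

**Proposition 2.** *Let $m=1$, $1\le l<r$ and $q>r/l$, and consider $y^{(r)}=u+|y^{(l)}|^{q-1}y^{(l)}$. If $\mathcal S\setminus\mathcal T$ contains an interval $I=[y_0-a,y_0+a]$ with $a>0$, then Problem 1 has no solution on some compact $\mathcal X_0\subset\mathcal X_S$.*

*Proof.* Let $\mathcal X_0$ consist of the rest states over $I$ and the two states with $y=y_0$, $y^{(l)}=\pm W$ and all other derivatives zero. A zero of $F$ in $I$ gives an equilibrium outside the target. So $F$ must have constant sign on $I$, and by symmetry we may assume that it is positive.

Start from $y^{(l)}=W$ and put $w=y^{(l)}$. While $y\in I$ we have $w^{(r-l)}\ge w^q$, and $w,\dots,w^{(r-l-1)}$ are nonnegative and nondecreasing. Let $W_j=2^jW$ and $b=(q-1)/(r-l)$. By Taylor's formula, $w$ passes from $W_j$ to $W_{j+1}$ in time at most $cW_j^{-b}$. Once $w\ge W_j$, the solution can therefore remain over $I$ for time at most $c'W_j^{-b}$. Consequently,
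$$
0\le y(t)-y_0=\int_0^t\frac{(t-s)^{l-1}}{(l-1)!}\,w(s)\,ds\le c''\sum_{j\ge0}W_j^{1-lb},
$$
with constants independent of $F$ and $W$. The condition $q>r/l$ means $lb>1$, so the right side is below $a/2$ for large $W$. The solution then ceases to exist while $y$ is still in $I$. ∎

### B. A Lower Bound on the Input under Actuator Error

The magnitude of (6) varies exponentially along the way to the target. We now bound the input of every robust controller from below. Consider
$$
y^{(r)}=u+d,\qquad|d|\le\theta|u|,\qquad m\ge2,\quad r\ge2,\quad0<\theta<1, \tag{15}
$$
where $d$ is measurable and otherwise arbitrary. This is (2) with $\beta=\nu=0$. The initial states form the box
$$
\mathcal X_\rho=\{x:\ |y-y_0|\le\rho,\ \ |y^{(l)}|\le\rho\ \ (1\le l<r)\}\subset\mathcal X_S .
$$

The idea is to choose $d$ so that phase volume expands whenever $y^{(r-1)}$ turns. The following form of the Rolle theorem in [14] relates this turning to the turning of the path.

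**Lemma 2.** *If $z$ is a $\mathcal C^2$ curve on a compact interval and neither $z$ nor $\dot z$ vanishes, then $\operatorname{rot}(z)\le\operatorname{rot}(\dot z)+\pi$.*

*Proof.* Put $w=\dot z$, and let $\varphi\in[0,\pi]$ be the angle between $z$ and $w$. This function is Lipschitz. Where $0<\varphi<\pi$, the point $\hat z$ moves along the great circle toward $\hat w$, so $\dot\varphi\le|d\hat w/dt|-|d\hat z/dt|$. On the set where $\varphi\in\{0,\pi\}$, both $d\hat z/dt$ and $\dot\varphi$ vanish almost everywhere, so the same inequality holds. Integration proves the claim. ∎

Let $\mathcal B$ be an open ball that contains $\overline{\mathcal T}$ and is disjoint from $\{|y-y_0|\le\rho\}$. Let $\Delta$ bound both the radius of $\mathcal B$ and the diameter of $\mathcal S$. Let $\Theta$ be the infimum of the total curvature of regular $\mathcal C^2$ curves in $\mathcal S$ from $\{|y-y_0|\le\rho\}$ to $\mathcal B$.

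**Theorem 2.** *Suppose that a locally Lipschitz $F$ solves Problem 1 for (15) on $\mathcal X_\rho$, and that $|F|\le M$ on $\mathcal S\setminus\mathcal T$. Put $\sigma=(m-1)\theta$ and $E=\frac1r+\frac{m(r-1)}2$. Then*
$$
\max\Big(1,\frac M\Delta\Big)^{E}\ \ge\ c\,\Big(\frac\rho\Delta\Big)^{mr}\frac{e^{\sigma\Theta}}{\Theta+\pi+1/\sigma}, \tag{16}
$$
*where $c>0$ depends only on $m$ and $r$.*

*Proof.* The constants $c_1,c_2,c_3$ below depend only on $m$ and $r$. Write $\xi_0=y-y_0$ and $\xi_l=y^{(l)}$. Let $\mathcal Z$ be the union of the subspaces $\{\xi_l=0\}$ for $0\le l<r$. Choose a closed ball $\mathcal B'$, concentric with $\mathcal B$, such that $\overline{\mathcal T}\subset\mathcal B'\subset\mathcal B$. We work on the open set $\mathcal G=\{x:y\in\mathcal S\setminus\mathcal B'\}\setminus\mathcal Z$.

*Step 1: the disturbance.* On $\mathcal G$ choose $d=\theta|F(y)|\,\hat\xi_{r-1}$. The closed-loop field $X$ is locally Lipschitz. Denote its local flow on $\mathcal G$ by $\Phi_t$. Since $F$ does not depend on $\xi_{r-1}$, and $d$ is parallel to $\xi_{r-1}$,
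$$
\operatorname{div}X=\sigma\,\frac{|F(y)|}{|\xi_{r-1}|}\ \ge\ \sigma\,\Big|\frac{d\hat\xi_{r-1}}{dt}\Big|. \tag{17}
$$
By Liouville's formula, $\Phi_t$ has volume Jacobian $\exp\int_0^t\operatorname{div}X\ge1$. The formula extends from smooth fields to $X$ by mollification, because $\operatorname{div}X$ is continuous.

By hypothesis, each trajectory from $\mathcal X_\rho\setminus\mathcal Z$ leaves $\mathcal G$ in finite time. It does so by meeting $\mathcal Z$ or by its output meeting $\mathcal B'$.

*Step 2: the derivatives are bounded.* Put $\Lambda=\max(1,M/\Delta)^{1/r}$. Along these trajectories, $|\xi_0|\le\Delta$ and $|y^{(r)}|\le2\Delta\Lambda^r$.

For $t\le1/\Lambda$, Taylor's formula and $\rho\le\Delta$ give $|\xi_l(t)|\le5\Delta\Lambda^l$. For $t>1/\Lambda$, the Taylor polynomial of $\xi_0$ at $t$ of degree $r-1$ is bounded by $3\Delta$ on $[t-1/\Lambda,t]$. Equivalence of norms on polynomials then bounds its coefficients. Hence the trajectories stay in
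$$
\mathcal Q=\{x:\ |\xi_l|\le c_1\Delta\Lambda^l,\ 0\le l<r\}.
$$

*Step 3: almost no trajectory meets $\mathcal Z$.* Fix $T>0$ and a small $h>0$. Consider the initial states whose trajectories end on $\mathcal Z$ at a time in $(jh,(j+1)h]$. The map $\Phi_{jh}$ sends them, without decreasing volume, into the part of $\mathcal Q$ within distance $O(h)$ of $\mathcal Z$. That part has volume $O(h^m)$.

Summing over $j\le T/h$ gives $O(h^{m-1})$, which tends to zero with $h$. As $T$ is arbitrary, almost every trajectory from $\mathcal X_\rho$ stays in $\mathcal G$ until its output reaches $\mathcal B'$.

*Step 4: the volume near the target.* Let
$$
\mathcal W_h=\{x\in\mathcal Q\cap\mathcal G:\ \operatorname{dist}(y,\mathcal B')\le c_1\Delta\Lambda h\}.
$$
For small $h$, the outputs of $\mathcal W_h$ lie in $\mathcal B$, and almost every trajectory from $\mathcal X_\rho$ spends at least time $h$ in $\mathcal W_h$. Multiplying the volume of the spherical shell by the volumes of the derivative balls gives
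$$
\operatorname{vol}\mathcal W_h\le c_2\,h\,\Delta^{mr}\Lambda^{rE}. \tag{18}
$$

Let $\Omega(x)=|\xi_1-(\hat\xi_0\cdot\xi_1)\hat\xi_0|/|\xi_0|$ be the angular speed of $\xi_0$. It is homogeneous of degree zero, and it is locally integrable because $m\ge2$. Thus $\int_{\mathcal X_\rho}\Omega\,dx=c_3\rho^{mr}$ with $c_3>0$. Tonelli's theorem and the substitution $x'=\Phi_tx$ give
$$
\begin{aligned}
c_3\rho^{mr}h&\le\int_0^\infty\!\!\int_{\mathcal X_\rho}\Omega(x)\,\mathbf 1_{\mathcal W_h}(\Phi_tx)\,dx\,dt\\
&=\int_{\mathcal W_h}\int_0^\infty(\mathbf 1_{\mathcal X_\rho}\Omega)(\Phi_{-t}x')\,
\exp\Big(-\!\int_{-t}^0\operatorname{div}X(\Phi_sx')\,ds\Big)\,dt\,dx'.
\end{aligned} \tag{19}
$$
The integrands are taken to be zero where the flow is undefined.

*Step 5: the expansion along a trajectory.* Fix $x'\in\mathcal W_h$, and let $R_l(t)$ be the rotation of $\xi_l$ along its trajectory over $[-t,0]$. Then $\Omega(\Phi_{-t}x')=\dot R_0(t)$. Lemma 2 gives
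$$
R_{r-1}\ge R_1-(r-2)\pi,\qquad R_1\ge R_0-\pi .
$$
If $\Phi_{-t}x'\in\mathcal X_\rho$, then also $R_1(t)\ge\Theta$. By (17), the inner integral in (19) is therefore at most
$$
e^{\sigma(r-2)\pi}\int_0^\infty e^{-\sigma\max(\Theta,\,R-\pi)}\,dR
=e^{\sigma(r-2)\pi}\Big(\Theta+\pi+\frac1\sigma\Big)e^{-\sigma\Theta}.
$$
Insert this bound and (18) into (19), cancel $h$, and use $\sigma<m$. This proves (16). ∎

## IV. Examples

Both examples are treated analytically.

**Example 1.** Consider a fully actuated arm $\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)=\tau$, such as the two-link arm of [1], with end-effector position $y$. Suppose that the arm operates on one branch $q=q(y)$ of the inverse kinematics, with Jacobian $\mathbf J$ invertible on $\overline{\mathcal S}$. Let $\mathbf M_0$ be a continuous inertia estimate with $\|\mathbf J\mathbf M^{-1}\mathbf M_0\mathbf J^{-1}-I\|\le\theta<1$.

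The substitution $\tau=\mathbf G+\mathbf M_0\mathbf J^{-1}v$ gives
$$
\ddot y=\mathbf J\mathbf M^{-1}\mathbf M_0\mathbf J^{-1}v+(\dot{\mathbf J}-\mathbf J\mathbf M^{-1}\mathbf C)\mathbf J^{-1}\dot y .
$$
The last term is quadratic in $\dot y$, so (2) holds with $\nu=0$. Suppose that Assumption 2 holds and that the gravity torque lies strictly within the torque limits on $\overline{\mathcal S}$. By Theorem 1(b), for $p\ge p_0$ and small $\kappa$, the law
$$
\tau=\mathbf G+\frac{\kappa^2}{p}\,\psi^{2p}\,\mathbf M_0\mathbf J^{-1}k
$$
respects the limits and takes the arm safely to the target from every safe rest position. It needs no velocity measurement and no friction. The Dubins car of [1] is not covered, because the direction in which its inputs act depends on the unmeasured heading.

**Example 2.** Write $y=(a,b)\in\mathbb R^2$ and $A_N=2\pi(N+1)$. Consider the winding corridor
$$
\mathcal S_N=\{0<a<A_N+1,\ \ |b-2\sin a|<1\},\qquad\mathcal T_N=\mathcal S_N\cap\{a>A_N\},
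$$
with the initial box $\mathcal X_\rho$ centered at $y_0=(1,2\sin1)$. Let $M_N$ be the infimum of $\sup_{\mathcal S_N\setminus\mathcal T_N}|F|$ over the locally Lipschitz solutions of Problem 1 for (15) on $\mathcal X_\rho$.

**Theorem 3.** *Fix $r\ge2$, $\theta\in(0,1)$ and a sufficiently small $\rho>0$, independent of $N$.*

*(a) There are $c_-,c_+>0$ such that $e^{c_-N}\le M_N\le e^{c_+N}$ for all large $N$.*

*(b) A static state feedback solves the same task for (15) with an input bound independent of $N$.*

*(c) For $r=2$ and an exact actuator, $d=0$, a smooth static output feedback solves the task with input bound $O(N)$.*

*Proof.* We prove (a) here, and (b) and (c) in the Appendix. Take $\rho\le1/10$.

For the lower bound, let $\mathcal B$ have center $(A_N,0)$ and radius $4$, so that we may take $\Delta=O(N)$. A curve from the initial ball to $\mathcal B$ crosses the lines $a=\pi/2+j\pi$ for $0\le j\le2N$. At the first crossing of line $j$, we have $b>1$ if $j$ is even and $b<-1$ if $j$ is odd.

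Two consecutive chords between these crossings make an angle greater than $2\arctan(2/\pi)>1$. A chord lies in the convex cone of the tangent directions along its arc. The tangent therefore turns by at least $1$ over each of $N$ disjoint pairs of arcs. Hence $\Theta\ge N$, and (16) gives the lower bound.

For the upper bound, put $w=b-2\sin a$ and
$$
\psi=e^{-A_N-1}(e^a-1)(1-w^2)\chi(a).
$$
Here $\chi$ is smooth, equals $1$ for $a\le A_N+1/2$, takes values in $(0,1]$ for $a<A_N+1$, and vanishes at $A_N+1$. Outside the target, the partial derivatives of $\log\psi$ in the coordinates $(a,w)$ are
$$
\phi_1=\frac{e^a}{e^a-1}\ge1,\qquad\phi_2=\frac{-2w}{1-w^2}.
$$
They satisfy $|\phi_1'|\le\phi_1^2$ and $|\phi_2'|\le2(1+\phi_2^2)$. The coordinate change and its inverse have bounded first and second derivatives. Therefore
$$
|k|=\frac1{|\nabla\log\psi|}\qquad\text{and}\qquad\|Dk\|=\frac{\|\nabla^2\log\psi\|}{|\nabla\log\psi|^2}
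$$
are bounded independently of $N$, and we may take $p=p_0$ independent of $N$.

On the initial ball, $\ell$ and $e^{A_N}\psi$ have positive lower bounds independent of $N$. Thus $\mathcal X_\rho\subset\mathcal X_{RA}$ for some $\kappa=O(e^{pA_N})$. Theorem 1(a) gives $M_N\le\kappa^rK/p=O(e^{prA_N})$. ∎

Part (b) shows that the exponential cost comes from the missing derivatives. Part (c) shows that the exponential lower bound can fail without actuator error.

## V. Conclusion

For perturbed integrator chains satisfying Assumption 1, the current output is enough information for semiglobal reach-avoid control, whatever the relative degree. The line-of-sight restriction that arises in input-constrained backstepping is therefore not inherent to static output feedback. Under any fixed positive relative actuator error, the cost is an input bound exponential in the required turning, and this order is attained in winding corridors. We have not determined the best constant in the exponent, or whether the cost remains exponential for an exact actuator when $r\ge3$.

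## References

[1] J. Ding, N. J. Bhave and S. A. Deka, "Reach-avoid model predictive control with guaranteed recursive feasibility via input constrained backstepping," arXiv:2604.03407, 2026.

[2] J. Ding, D. Yuan and S. A. Deka, "Backstepping reach-avoid controller synthesis for multi-input multi-output systems with mixed relative degrees," arXiv:2505.03612, 2025.

[3] B. Xue, "Reach-avoid controllers synthesis for safety critical systems," arXiv:2302.14565, 2023.

[4] A. J. Taylor, P. Ong, T. G. Molnar and A. D. Ames, "Safe backstepping with control barrier functions," in *Proc. IEEE CDC*, 2022.

[5] D. E. Koditschek, "The control of natural motion in mechanical systems," *J. Dyn. Syst. Meas. Control*, vol. 113, 1991.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

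[7] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, 1995.

[8] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[9] L. Praly, "Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[10] Y. Song, Y. Wang, J. Holloway and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[11] G. B. De Luca and E. Silverstein, "Born-Infeld (BI) for AI: energy-conserving descent (ECD) for optimization," in *Proc. ICML*, 2022.

[12] I. T. Kiguradze and T. A. Chanturia, *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer, 1993.

[13] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Syst. Control Lett.*, vol. 23, pp. 119–125, 1994.

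[14] A. Khovanskii and S. Yakovenko, "Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$," *J. Dyn. Control Syst.*, vol. 2, 1996.

[15] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[16] P. W. Michor and C. Vizman, "$n$-transitivity of certain diffeomorphism groups," *Acta Math. Univ. Comenianae*, vol. 63, 1994.

## Appendix

Below, $c$ denotes positive constants independent of $N$ and $\rho$.

### A. Proof of Theorem 3(b)

Put $w=b-2\sin a$ and
$$
z=(\dot a-\rho,\ \ddot a,\dots,a^{(r-1)},\ w,\ \dot w,\dots,w^{(r-1)}).
$$
Then
$$
\dot z=A_0z+B_0\big(J(u+d)+\epsilon\big),\qquad J=\begin{pmatrix}1&0\\-2\cos a&1\end{pmatrix},
$$
where $(A_0,B_0)$ consists of integrator chains of lengths $r-1$ and $r$. Each term of $\epsilon$ is a product of at least two of $\dot a,\dots,a^{(r-1)}$ with a bounded coefficient. Hence $|\epsilon|\le c(\rho+|z|)^2$ when $\rho+|z|\le1$.

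Let $\Pi\succ0$ solve $A_0^\top\Pi+\Pi A_0-\Pi B_0B_0^\top\Pi=-I$. Put $\zeta=B_0^\top\Pi z$ and $u=-\frac9{1-\theta}J^\top\zeta$. Since $\|J^{-1}\|\le3$, we have $\zeta^\top J(u+d)\le-9|J^\top\zeta|^2\le-|\zeta|^2$. Therefore
$$
\frac d{dt}\,z^\top\Pi z\le-|z|^2-|\zeta|^2+2|\zeta||\epsilon|\le-|z|^2+|\epsilon|^2 .
$$
Initially $|z|\le c\rho$. For small $\rho$, it follows that $|z(t)|\le c\rho e^{-t/c}+c\rho^2$. Thus $|w|<1$ and $|u|\le c\rho$, and $a(t)\ge1-c\rho+\rho t/2>0$. The output stays in the corridor and enters $\mathcal T_N$. ∎

### B. Proof of Theorem 3(c)

The periodic curve $b=2\sin a$ has a tubular neighborhood of some radius $w_0\le1/4$ inside $\{|b-2\sin a|<1\}$. In this tube, let $s$ be arc length from $y_0$ in the direction of increasing $a$, and let $w$ now denote the signed distance from the curve. The Euclidean metric is $H^2ds^2+dw^2$. For small $w_0$ we have $1/2\le H\le3/2$ and $|\partial_sH|\le c$.

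Take $u=-\nabla V$ with $V=\Gamma w^2-s$, cut off smoothly outside $|w|\le3w_0/4$. While $|w|\le3w_0/4$, the momentum $I=H^2\dot s$ satisfies
$$
\dot I=1+\frac{\partial_sH}{H^3}I^2\ge1-cI^2 .
$$
Hence $\dot I\ge1/2$ whenever $|I|\le I_0$, for some constant $I_0>0$. For small $\rho$ we have $|I(0)|\le2\rho<I_0$. So $I$ rises to $I_0$ and never falls below it again. It follows that $s\ge-c\rho$, which keeps $a>0$, and that $s$ eventually increases at a rate bounded away from zero.

Before the target is entered, $s\le cN$. Conservation of $\frac12|\dot y|^2+V$ gives
$$
\Gamma w^2\le\Gamma\rho^2+\tfrac12\rho^2+cN .
$$
If $\rho\le w_0/4$, a choice $\Gamma=O(N)$ therefore keeps $|w|\le w_0/2$. The output stays in the tube and enters $\mathcal T_N$, and $|u|\le2\Gamma w_0+2=O(N)$. ∎
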